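# Approximating Feedback Sets in Directed Graphs Within a Polylogarithm of the Longest Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

In a digraph with nonnegative weights, the minimum feedback arc set and feedback vertex set problems ask for a lightest set of arcs, respectively vertices, that meets every directed cycle. Demetrescu and Finocchi approximated both within λ, the number of arcs of a longest simple cycle. We lower this ratio to O(log² λ), for arbitrary nonnegative weights. The algorithm is deterministic and combinatorial, does not need to know λ, and takes O(λ⁶ m log n) time on digraphs with n vertices and m arcs. A variant has ratio O(log n · log log λ). For feedback vertex set with all weights in [1, ω], we obtain ratio O(log(λω) · log log λ). All three bounds hold with respect to the fractional optimum.

**Keywords:** approximation algorithms, feedback sets, circumference, region growing, integrality gap.

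## 1 Introduction

A set of arcs of a digraph is a *feedback arc set* if every directed cycle uses one of its members. A *feedback vertex set* is defined in the same way for vertices. Given nonnegative weights, one seeks a feedback set of least total weight.

These problems arise whenever circular dependencies must be broken cheaply, as in ranking, scheduling and graph drawing. We study how well they can be approximated as a function of the *circumference* λ, the largest number of arcs in a simple directed cycle.

**Related work.** Both problems are NP-hard [12], and the Unique Games Conjecture rules out every constant ratio [11]. A recent preprint announces that every constant ratio is NP-hard for directed feedback vertex set [17]. The best general guarantee in the literature is due to Seymour [18] and to Even, Naor, Schieber and Sudan [5]. It is O(log n log log n), and also O(log τ\* log log τ\*) when all weights are at least 1, where τ\* is the fractional optimum. Neither expression is bounded in terms of λ.

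Demetrescu and Finocchi [4] gave local-ratio algorithms with ratio λ and running time O(mn). We know of no earlier bound that depends only on λ and is sublinear in it. The structure of digraphs of small circumference was studied by Kintali [13] and by Göke, Marx and Mnich [10]. An and Filtser [2] recently obtained directed low-diameter decompositions whose loss is linear in the undirected pathwidth. That parameter is unbounded already for λ = 3: take a vertex r, two large sets P and Q, and all arcs from r to P, from P to Q, and from Q to r.

**Our results.** We give deterministic combinatorial algorithms with the following guarantees. Throughout, λ ≥ 2, and log log λ is read as max{1, log log λ}.

| Problem | Weights | Ratio | Time |
|---|---|---|---|
| arc or vertex set | nonnegative | O(log² λ) | O(λ⁶ m log n) |
| arc or vertex set | nonnegative | O(log n · log log λ) | O(λ³ m log² n) |
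| vertex set | in [1, ω] | O(log(λω) · log log λ) | O(λ³ m log² n) |

The first line is the main result, and it improves the dependence on λ in [4] exponentially. It beats O(log n log log n) whenever log² λ = o(log n log log n). In that whole range the running time is m·n^{o(1)}, which also improves on O(mn). For larger λ, the second line matches the O(log n log log n) bound but does not beat it. For unweighted feedback vertex set, the third line beats that bound whenever λ = n^{o(1)}.

Like [5, 14, 18], we round a fractional solution by cutting off a ball around a vertex and recursing inside it. Those algorithms choose between an in-ball and an out-ball by size, so their recursion depth depends on the size of the instance. Our new ingredient is a recursion with a fixed depth budget b, which tries one ball and switches to the other upon failure. We prove that if both fail, then the digraph has a simple path with 2^b vertices. This allows us to take b = O(log λ).

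Section 2 fixes notation and recalls region growing. Section 3 describes the algorithms, and Section 4 proves their guarantees.

## 2 Definitions and Notation

Let G = (V, A) have n vertices, none of them isolated, and m arcs. We consider the following problems.

**FAS:** for weights w : A → ℝ≥0, find a set F ⊆ A that meets every cycle and minimizes w(F).

**FVS:** for weights z : V → ℝ≥0, find a set S ⊆ V that meets every cycle and minimizes z(S).

For FAS, we put loops and zero-weight arcs into the solution, merge parallel arcs, and treat strongly connected components separately. We may therefore assume that G is simple and strongly connected, that w > 0, and that m ≥ n ≥ 2. Running times count elementary operations on real numbers.

A *length function* is a map ℓ : A → ℝ≥0. The *volume* of an arc e is w(e)ℓ(e), and vol(ℓ) is the total volume of all arcs. We call ℓ *feasible* if every cycle has length at least 1. In that case, so does every closed walk with at least one arc. The least volume of a feasible ℓ is the *fractional optimum* τ\*, and every feedback arc set weighs at least τ\*.

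**Windows.** Fix a depth-first search tree of G, and let dep(v) be the depth of v. A vertex counts as its own ancestor and descendant. If G[X] is strongly connected, top(X) denotes the first vertex of X to be discovered. By the white-path property of depth-first search, it is an ancestor of every vertex of X.

The algorithms use a guess L ≥ 2 for λ, which is a power of two. We put h = 2L² and, in the manner of Baker [3], define overlapping *windows*

W_j = {v : jL² ≤ dep(v) < (j+2)L²}, for j = 0, 1, ….

Each vertex lies in at most two windows, and has at most h ancestors in any one window.

**Balls.** Given ℓ, call an arc *long* if its length is at least 1/2, and let H be G without the long arcs. For U ⊆ V, let vol(U) be the total volume of the arcs of H[U]. Let size(U) be the number of vertices plus the number of arcs of H[U].

Suppose that H[X] is strongly connected, and let d_X be its distance function under ℓ. An *out-ball* centered at t ∈ X is a set

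B = {v ∈ X : d_X(t, v) ≤ r}, where 0 ≤ r < 1/4.

Its *boundary* ∂B is the set of arcs of H[X] from B to X∖B. Its *mass* μ(B) is the volume of the arcs of H[X] whose tail is in B. *In-balls*, with their boundary and mass, are defined by reversing all arcs.

The next lemma is the region-growing technique. Inequality (1) goes back to [9, 15], and inequality (2) to [5, 18]. We prove the form that we need, which does not require ℓ to be feasible.

**Lemma 1.** *Let H[X] be strongly connected, let t ∈ X, and put γ = 4 ln ln(3h²). For each of the following inequalities, one can find in O(size(X) log n) time an out-ball and an in-ball, centered at t, that satisfy it:*

w(∂B) ≤ 4 ln(h+1) · ( μ(B) + vol(X)/h ),  (1)

w(∂B) ≤ γ · ( μ(B) ln(3 vol(X)/μ(B)) + vol(X)/h ).  (2)

*The first summand in (2) is taken to be 0 if μ(B) = 0.*

**Proof:** By symmetry, consider out-balls, and write B_r for the one of radius r. Put q = vol(X). If q = 0, then B_0 = X has empty boundary. Otherwise, for s > 0, define

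f(r) = s + Σ w(u,v) · min{ ℓ(u,v), max{0, r − d_X(t,u)} },

where the sum is over the arcs of H[X]. This function is continuous, piecewise linear and nondecreasing, and s ≤ f(r) ≤ s + μ(B_r) ≤ s + q.

An arc (u,v) ∈ ∂B_r satisfies d_X(t,u) ≤ r < d_X(t,u) + ℓ(u,v). So the right derivative of f at r is at least w(∂B_r). Let g have a positive continuous derivative on [s, s+q]. Integrating the derivative of g(f(r)) over [0, 1/4) shows that some r in this interval satisfies

w(∂B_r) ≤ 4 (g(s+q) − g(s)) / g′(f(r)).

Taking s = q/h and g(x) = ln x gives (1).

For (2), take s = q/h² and g(x) = −ln ln(3q/x). Since h ≥ 8, we have ln(3q/x) ≥ 1 on [s, s+q]. Hence 4(g(s+q) − g(s)) ≤ γ, and 1/g′(x) = x ln(3q/x) is increasing on that interval. Writing μ = μ(B_r), we obtain

w(∂B_r) ≤ γ (s+μ) ln(3q/(s+μ)) ≤ γ ( μ ln(3q/μ) + s ln(3h²) ).

This gives (2), because ln(3h²) ≤ h.

To find the ball, run Dijkstra's algorithm and test the balls in order of radius, updating boundary weight and mass as vertices are added. □

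## 3 The Approximation Algorithms

We describe the algorithms for arc sets first, and then those for vertex sets.

### 3.1 Approximating FAS

The main algorithm, shown in Figure 1, tries L = 2, 4, 8, … until it obtains a feedback arc set. For each guess, Phase 1 computes a length function of volume O(τ\*). Phase 2 deletes the long arcs and calls procedure CUT on each window. The digraph H stays fixed throughout Phase 2.

```
Algorithm LOG-FAS (G, w)
1. for L = 2, 4, 8, ...
2.    ℓ ← LENGTHS(L)                                      {Phase 1}
3.    call CUT(W_j, 1 + 4·log₂ L) for each nonempty W_j   {Phase 2}
4.    if no call fails then
5.       F ← the long arcs and the arcs returned by the calls
6.       if (V, A \ F) is acyclic then return F

Procedure CUT (U, b)
1. F ← ∅
2. while H[U] has a cycle
3.    if b = 0 then fail
4.    X ← a strongly connected component of H[U] with |X| ≥ 2
5.    t ← top(X)
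6.    find an out-ball and an in-ball of X at t satisfying (1);
      name them B₁, B₂ so that size(B₁ \ {t}) ≤ size(B₂ \ {t})
7.    if CUT(B₁ \ {t}, b−1) returns a set F′ then B ← B₁
8.    else if CUT(B₂ \ {t}, b−1) returns a set F′ then B ← B₂
9.    else fail
10.   F ← F ∪ ∂B ∪ F′;  U ← U \ B
11. return F
```
*Figure 1: The main algorithm. The work of a failed call is discarded.*

Three choices in CUT matter.

- **The center is top(X).** Within one call, a vertex is then exposed only to balls around its at most h ancestors. This is why one level of recursion loses O(log h) and not O(log n). Limiting the number of centers that can affect a vertex is a familiar device in undirected decompositions [1].
- **The call fails only if both balls fail.** An obstruction in the in-ball and an obstruction in the out-ball can be joined through t into one twice as long.
- **The smaller ball is tried first.** Wasted work then at most doubles the running time at each level.

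Phase 1, shown in Figure 2, is the multiplicative-weights method of Garg and Könemann [8], with the thresholds of Fleischer [7] and rounded lengths as in [16]. We confine its searches to the subgraphs G_t, where G_t is induced by the descendants v of t with dep(v) < dep(t) + L².

Let w₀ be the largest value such that the arcs of weight at least w₀ contain a cycle. The procedure maintains arc values y(e), their weighted sum D = Σ w(e)y(e), and a threshold α. The *rounded length* of an arc e is the positive integer ŷ(e) = ⌈L·y(e)/α⌉.

```
Procedure LENGTHS (L)
1. y(e) ← 1/w(e) for every arc e;  α ← 1/w₀;  ℓ ← y/α
2. while α ≤ m²/w₀                                    {one round}
3.    for each vertex t
4.       while G_t has a simple cycle C through t with ŷ(C) ≤ 3L
5.          c ← the least weight of an arc of C
6.          y(e) ← y(e)·(1 + c/w(e)) for each e ∈ C   {one update}
7.          if D ≥ m² then return ℓ
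8.    α ← 2α
9.    if D/α < vol(ℓ) then ℓ ← y/α
10. return ℓ
```
*Figure 2: Computing the length function.*

**A variant for large λ.** Algorithm VOL-FAS is LOG-FAS with CUT replaced by a procedure HALVE(U), which follows Seymour's rule [18] and has no budget. While H[U] has a cycle, HALVE does the following.

1. It chooses X and t as CUT does, and finds an out-ball and an in-ball satisfying (2). Let B be one of smaller mass.
2. It fails if vol(X) = 0 or μ(B) > vol(X)/2.
3. It calls HALVE(B∖{t}), and fails if that call fails.
4. It adds ∂B and the returned arcs to its solution, and removes B from U.

### 3.2 Approximating FVS

We use the usual splitting of vertices. Replace each vertex v by two vertices v⁻ and v⁺, joined by an *inner arc* (v⁻, v⁺) of weight z(v). Replace each arc (u,v) by an arc (u⁺, v⁻), also of weight z(v). The new digraph has circumference 2λ.

A feedback arc set of the new digraph yields a feedback vertex set of no greater weight: for each chosen arc, take the vertex v whose weight it carries. Conversely, a fractional feedback vertex set assigns nonnegative values to the vertices, with sum at least 1 on every cycle. Placing these values on the inner arcs gives a feasible length function of equal cost. Hence guarantees relative to τ\* carry over to FVS.

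When all vertex weights lie in [1, ω], we can do better. Algorithm VOL-FVS runs VOL-FAS on the split digraph, with two changes.

1. After Phase 1, it replaces every length smaller than 1/(2L) by 0 and doubles all other lengths. Long arcs and volumes refer to the new lengths.
2. In each window W, let p(x) be the volume of the arcs of H[W] whose tail is a descendant of x. Put S = {x ∈ W : p(x) ≥ hω}. The algorithm adds to the solution the inner arcs incident with S. It then calls HALVE separately on each strongly connected component of H[W∖S].

## 4 Analysis of the Algorithms

Theorem 1 establishes the correctness and running time of LOG-FAS, and Theorem 2 its ratio. Theorems 3 and 4 treat the variants. We begin with the properties of windows.

**Lemma 2.** *Suppose that L ≥ λ.*

*(a) Every simple cycle C lies in G_t for t = top(C), and hence in some window.*

*(b) Let X be a subset of a window such that G[X] is strongly connected. Every simple path of G with both ends in X has fewer than 2L⁴ vertices.*

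**Proof:** (a) We first show that every arc (u,v) satisfies

dep(u) − dep(v) ≤ λ − 1.  (3)

This is trivial if v is a descendant of u. If v is an ancestor of u, the arc closes a simple cycle with the tree path from v to u, and (3) follows.

In the remaining case, the search finishes v before it discovers u. Let a be their lowest common ancestor, and let c be the child of a that is an ancestor of v. Let Z be the set of finished vertices just after c is finished. At that moment u is undiscovered, and every arc leaving Z ends on the search stack, that is, at an ancestor of a.

Follow a simple path from v to the root as far as its first vertex x outside Z. Then x is an ancestor of a. The tree path from x to u avoids Z, because no ancestor of u is finished yet. These two paths and the arc (u,v) therefore form a simple cycle. It has more than dep(u) − dep(x) ≥ dep(u) − dep(v) arcs, which proves (3).

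Every vertex v of C is a descendant of t, and reaches t along at most λ − 1 arcs. By (3), dep(v) − dep(t) ≤ (λ−1)² < L². Thus C lies in G_t, and in W_j for j = ⌊dep(t)/L²⌋.

(b) We use an observation from [10, Lemma 7]. If P is a simple path from u to v and Q is a walk from v to u, then their numbers of arcs satisfy

|P| ≤ (λ−1)|Q|.  (4)

Indeed, the closed walk formed by P and Q decomposes into simple cycles. Each of them uses at least one step of Q, and so at most λ − 1 steps of P.

Let u, v ∈ X and t = top(X). The tree paths from t to u and from t to v have at most h − 1 arcs each. By (4), a simple path from v to t has at most (λ−1)(h−1) arcs. So there is a walk from v to u with at most λ(h−1) arcs. By (4) again, a simple path from u to v has at most λ(λ−1)(h−1) + 1 < L²h = 2L⁴ vertices. □

The algorithm may stop at a guess L < λ. For this reason we prove all bounds on weight and time for every guess.

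**Lemma 3.** *For every L, procedure LENGTHS takes O(L³ m log n) time. Its output satisfies vol(ℓ) ≤ 13τ\*, and every arc has volume at least vol(ℓ)/m². If L ≥ λ, then ℓ is feasible.*

**Proof:** *Feasibility:* every cycle has an arc of weight at most w₀, so the initial ℓ is feasible. Suppose that L ≥ λ, and let C be a simple cycle. By Lemma 2(a), and since y only grows, ŷ(C) > 3L whenever line 8 is reached. Also ŷ(C) ≤ L·y(C)/α + L. Hence y(C) > 2α, and every candidate in line 9 is feasible.

*Volume:* whenever ℓ is assigned, we have D < m² and w(e)y(e) ≥ 1 for every arc e. This gives the bound on single arcs.

Let β be the volume of the output. Some cycle has only arcs of weight at least w₀, so τ\* ≥ w₀. If the procedure returns in line 10, then β ≤ D/α < w₀ ≤ τ\*.

Suppose that it returns in line 7, and let Φ be the sum of the values c over all updates. Before every update we have β ≤ D/α. The update increases D by c·y(C) ≤ 3cα ≤ 3cD/β. As D starts at m, we get m² ≤ m·exp(3Φ/β), that is,

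β ≤ 3Φ / ln m.

An update at most doubles D, so D < 2m² ≤ m³ at all times. Let load(e) be the sum of c over the updates whose cycle contains e. Since 1 + x ≥ 2^x on [0,1], we have 2^{load(e)/w(e)} ≤ w(e)y(e) < m³. An optimal feasible length function ℓ\* gives each cycle length at least 1, so

Φ ≤ Σ load(e) ℓ\*(e) ≤ 3τ\* log₂ m.

Therefore β ≤ 9τ\*/ln 2 < 13τ\*.

*Running time:* binary search finds w₀ in O(m log n) time. There are O(log n) rounds. Each update doubles w(e)y(e) for some arc e, so there are O(m log n) updates.

We implement line 4 with distance labels, in the style of [6]. Split t into a source t′, which keeps the outgoing arcs, and a sink t″, which keeps the incoming arcs. Maintain integer labels a(v), initially 0, such that a(t″) = 0 and a(u) ≤ ŷ(u,v) + a(v) on every arc. Updates preserve these inequalities. Call an arc *tight* if equality holds.

Grow a path from t′ along tight arcs. Labels decrease strictly along it, so it is simple.

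- If its last vertex u ≠ t″ has no tight outgoing arc, increase a(u) by one. Then remove u from the path, unless u = t′.
- If it reaches t″, it gives a cycle of rounded length a(t′). Perform the update and restart the path at t′.
- As soon as a(t′) > 3L, stop. Labels are lower bounds on distances to t″, so no eligible cycle is left.

No label exceeds 3L + 1. An arc (u,v) that is not tight stays so until a(u) changes, so each adjacency list is scanned once per label value. Each forward step is either undone by a label increase or belongs to a reported cycle, which has at most 3L arcs. The time for t in one round is thus O(L) per vertex and arc of G_t, plus O(L) per update.

Each vertex lies in at most L² subgraphs G_t. These subgraphs therefore have total size O(L²m) and can be built in that time. The bound follows. □

We now turn to Phase 2.

**Lemma 4.** *Let ℓ be feasible, and let B⁺ and B⁻ be an out-ball and an in-ball of X, both centered at t.*

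*(a) B⁺ ∩ B⁻ = {t}, and μ(B⁺) + μ(B⁻) ≤ vol(X).*

*(b) If B is either ball, every cycle of H[X] that avoids ∂B lies in B∖{t} or in X∖B.*

**Proof:** A common vertex other than t would give a nonempty closed walk of length less than 1/2. An arc of H from B⁺ to B⁻ would give one of length less than 1/4 + 1/2 + 1/4. Both are impossible. In particular, no arc is counted in both masses, which proves (a).

A cycle that avoids ∂B lies in B or in X∖B. A cycle in B through t would contain an arc from B⁺ to t, or from t to B⁻. Either would be an arc from B⁺ to B⁻. □

The next lemma is the heart of the analysis.

**Lemma 5.** *Let ℓ be feasible, and suppose that CUT(U, b) fails. Then there is a set X ⊆ U, with G[X] strongly connected, that contains both ends of a simple path of G with at least 2^b vertices.*

**Proof:** Let d be the distance function of G under ℓ. Call a sequence v₁, …, v_k of distinct vertices a *chain* if

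d(v_i, v_{i+1}) < 1/4 for all i < k, and d(v_i, v_j) < 1/2 for all i < j.

We show by induction on b that some strongly connected subset of U contains a chain with at least 2^b vertices. For b = 0, a single vertex suffices.

For b > 0, consider the iteration that fails, with component X, center t and balls B⁻ and B⁺. Both recursive calls failed. So there are chains Q⁻ in B⁻∖{t} and Q⁺ in B⁺∖{t}, each with at least 2^{b−1} vertices. They are disjoint by Lemma 4(a). For u in Q⁻ and v in Q⁺ we have d(u,t) < 1/4 and d(t,v) < 1/4, and hence d(u,v) < 1/2. Thus the concatenation Q⁻, t, Q⁺ is a chain in X, which completes the induction.

It remains to turn a chain into a simple path. Let P_i be a simple shortest path from v_i to v_{i+1}, and consider the walk P₁P₂⋯P_{k−1}. Suppose that it visits a vertex x twice. Since each P_i is simple, the two visits lie on paths P_i and P_j with i < j. Form a closed walk from three parts:

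- the part of P_i from x to v_{i+1};
- a shortest path from v_{i+1} to v_j, which is empty if j = i + 1;
- the part of P_j from v_j to x.

This closed walk has at least one arc. If j > i + 1, that is because v_{i+1} ≠ v_j. If j = i + 1, it is exactly the stretch between the two visits. Its length is less than 1/4 + 1/2 + 1/4 = 1, contradicting feasibility. So P₁P₂⋯P_{k−1} is a simple path through all k vertices of the chain. □

We shall repeatedly use the following property of a single call of CUT or HALVE, not counting its recursive calls.

(∗) *The removed balls are pairwise disjoint, and their masses sum to at most vol(U). Each vertex, and hence each arc, belongs to at most h of the components X that are processed.*

Here U is the set passed to the call. The first statement holds because an arc counted in μ(B) loses an endpoint when B is removed. For the second, the center of each processed component containing v is an ancestor of v in the current window. That center is then removed from U, unless the call ends.

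**Theorem 1.** *On a weighted digraph with n vertices, m arcs and circumference λ ≥ 2, algorithm LOG-FAS returns a feedback arc set at some guess L < 2λ. It takes O(λ⁶ m log n) time.*

**Proof:** *Correctness:* the output is tested in line 6, so it suffices to show that any guess L ≥ λ succeeds. For such a guess, ℓ is feasible by Lemma 3. The budget b = 1 + 4 log₂ L satisfies 2^b = 2L⁴. By Lemmas 5 and 2(b), no call on a window fails.

We show by induction on b that a successful call CUT(U, b) meets every cycle C of H[U]. The call ends with an acyclic subgraph, so there is a first iteration whose removed ball B contains a vertex of C. At that time C lies in X. By Lemma 4(b), either C uses an arc of ∂B, or it lies in B∖{t} and is met by F′.

By Lemma 2(a), every simple cycle of G contains a long arc or lies in some H[W_j]. Hence F is a feedback arc set.

*Running time:* apart from recursive calls, an iteration of CUT takes O(size(X) log n) time. This includes recomputing the components of H[X∖B]. By (∗), a call spends at most κh·size(U)·log n time outside its recursive calls, for some constant κ.

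In each iteration, mark the last set on which a recursive call is made. The marked sets are disjoint, even if the final iteration fails. By line 6, an unmarked set is no larger than the marked set of its iteration. The arguments of all direct recursive calls thus have total size at most 2·size(U).

By induction, CUT(U, b) takes at most (2^{b+1} − 1)·κh·size(U)·log n time, whether or not it succeeds. The windows have total size O(m), so Phase 2 takes O(L⁶ m log n) time. This dominates Phase 1, and the sum over the guesses is geometric. □

To obtain the ratio, we bound the weight returned by one call.

**Lemma 6.** *For any length function, if CUT(U, b) returns F, then w(F) ≤ 8b · ln(h+1) · vol(U).*

**Proof:** We use induction on b.

*Base step:* a successful call with b = 0 returns the empty set.

*Induction step:* summing (1) over the iterations and using (∗), we get

Σ w(∂B) ≤ 4 ln(h+1) · ( Σ μ(B) + Σ vol(X)/h ) ≤ 8 ln(h+1) · vol(U).

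The sets F′ come from calls on disjoint subsets of U. By the inductive hypothesis, they weigh at most 8(b−1) ln(h+1) vol(U) in total. □

**Theorem 2.** *On a digraph of circumference λ ≥ 2 with nonnegative arc weights, algorithm LOG-FAS returns a feedback arc set of weight O(log² λ) · τ\*. In particular, its approximation ratio is O(log² λ).*

**Proof:** Consider the guess L at which the algorithm stops, and let b = 1 + 4 log₂ L. The long arcs weigh at most 2 vol(ℓ). Therefore

w(F) ≤ 2 vol(ℓ) + 8b ln(h+1) Σ_j vol(W_j)  (Lemma 6)

  ≤ (2 + 16b ln(h+1)) · vol(ℓ)  (each arc lies in at most two windows)

  ≤ 13 · (2 + 16 (1 + 4 log₂ L) ln(2L²+1)) · τ\*  (Lemma 3).

By Theorem 1, L < 2λ. □

The variants rest on the following counterpart of Lemma 6.

**Lemma 7.** *Suppose that every arc has volume 0 or at least ν > 0, and that HALVE(U) returns F. If vol(U) = 0, then F is empty. Otherwise*

w(F) ≤ 5γ · vol(U) · ln(2 vol(U)/ν).

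**Proof:** If vol(U) = 0, any iteration would fail, so none takes place. Let u = vol(U) ≥ ν, and use induction on |U|.

Consider an iteration, and put μ = μ(B). The recursive call has volume at most μ. If μ = 0, the iteration costs at most γ·vol(X)/h, by (2).

Otherwise ν ≤ μ ≤ u/2, so ln(3u/μ) ≤ 3 ln(u/μ). By (2) and the inductive hypothesis, the iteration and its recursive call cost at most γ·vol(X)/h plus

γμ (3 ln(u/μ) + 5 ln(2μ/ν)) = γμ (5 ln(2u/ν) − 2 ln(u/μ)) ≤ γμ (5 ln(2u/ν) − 1).

The last factor is positive. By (∗), the masses μ sum to at most u, and so do the terms vol(X)/h. The total is at most 5γu ln(2u/ν). □

**Theorem 3.** *On a digraph of circumference λ ≥ 2 with nonnegative arc weights, algorithm VOL-FAS returns a feedback arc set of weight O(log n · log log λ) · τ\*. It takes O(λ³ m log² n) time.*

**Proof:** If L ≥ λ, then ℓ is feasible. Every processed component then has positive volume, and μ(B) ≤ vol(X)/2 by Lemma 4(a). So no call fails, and the output meets every cycle by the argument of Theorem 1. Hence the algorithm stops at some L < 2λ.

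By Lemma 3, we may take ν = vol(ℓ)/m² in Lemma 7. Adding the long arcs and summing over the windows gives

w(F) ≤ (2 + 10γ ln(2m²)) · vol(ℓ) = O(log n · log log λ) · τ\*.

The volume at least halves in each recursive call, so the recursion has O(log n) levels. Within a window, the calls of one level are on disjoint sets. By (∗), each level takes O(hm log n) time over all windows. Adding Phase 1 gives the time bound. □

**Theorem 4.** *Consider FVS on a digraph of circumference λ ≥ 2. For nonnegative vertex weights, the bounds of Theorems 1–3 hold. If all vertex weights lie in [1, ω], algorithm VOL-FVS has ratio O(log(λω) · log log λ) and takes O(λ³ m log² n) time. All ratios are relative to the fractional optimum.*

**Proof:** The first claim follows from the reduction of Section 3.2. For the second, we check the two changes made by VOL-FVS in the split digraph, whose circumference is 2λ.

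The first change at most doubles vol(ℓ). If L ≥ 2λ, it preserves feasibility, since the discarded lengths sum to at most 1/2 on any simple cycle. Afterwards every positive length is at least 1/L. As all weights are at least 1, Lemma 7 applies with ν = 1/L.

For the second change, fix a window W. Call a vertex of S *lowest* if none of its proper descendants is in S. The lowest vertices have disjoint sets of descendants, so there are at most vol(W)/(hω) of them. Every vertex of S is one of the at most h ancestors in W of a lowest vertex. Thus |S| ≤ vol(W)/ω, and the inner arcs incident with S weigh at most vol(W). These arcs meet every cycle through S.

Every other cycle of H[W] lies in a strongly connected component X of H[W∖S]. All vertices of X are descendants of top(X), which is not in S. Hence vol(X) ≤ p(top(X)) < hω. By Lemma 7, the call on X costs at most 5γ · vol(X) · ln(2hωL).

Summing over components and windows, and adding the long arcs, we obtain

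w(F) ≤ (4 + 10γ ln(2hωL)) · 26τ\*.

As in Theorem 3, every guess L ≥ 2λ succeeds. So the algorithm stops with L < 4λ, and the ratio follows.

The values p(x) are computed bottom-up in linear time. Positive arc volumes are still at least vol(ℓ)/m², so the time analysis of Theorem 3 applies unchanged. □

## 5 Concluding Remarks

Both weighted feedback problems can be approximated within O(log² λ), and their cycle relaxations have integrality gap O(log² λ). We have not optimized the constants, and for small λ the explicit ratio λ of [4] is better. Running both algorithms and keeping the lighter solution gives both guarantees. The second phase of [4] can also be applied to our output to make it minimal.

Unweighted instances with integrality gap Ω(log n) are known (see [5, 18]). Since λ ≤ n, no bound relative to τ\* can be o(log λ). For unweighted feedback vertex set, Theorem 4 is therefore tight up to the factor log log λ. For arbitrary weights, we leave open where between log λ and log² λ the worst integrality gap lies.

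## References

[1] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, K. Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. *SIAM J. Comput.* 48, 2019.

[2] S. An, A. Filtser. Directed low diameter decomposition for structured digraphs. arXiv:2606.31560, 2026.

[3] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.

[4] C. Demetrescu, I. Finocchi. Combinatorial algorithms for feedback problems in directed graphs. *Inform. Process. Lett.* 86, 2003.

[5] G. Even, J. Naor, B. Schieber, M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20, 1998.

[6] S. Even, Y. Shiloach. An on-line edge-deletion problem. *J. ACM* 28, 1981.

[7] L. Fleischer. Approximating fractional multicommodity flow independent of the number of commodities. *SIAM J. Discrete Math.* 13, 2000.

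[8] N. Garg, J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.* 37, 2007.

[9] N. Garg, V. Vazirani, M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.* 25, 1996.

[10] A. Göke, D. Marx, M. Mnich. Hitting long directed cycles is fixed-parameter tractable. arXiv:2003.05267, 2020.

[11] V. Guruswami, R. Manokaran, P. Raghavendra. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. *Proc. FOCS*, 2008.

[12] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[13] S. Kintali. Directed width parameters and circumference of digraphs. arXiv:1401.2662, 2014.

[14] P. Klein, S. Plotkin, S. Rao, É. Tardos. Approximation algorithms for Steiner and directed multicuts. *J. Algorithms* 22, 1997.

[15] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.

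[16] A. Mądry. Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms. *Proc. STOC*, 2010.

[17] OpenAI. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math, 2026.

[18] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.
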